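# Solving Sign-P Linear Complementarity Problems with Braces of Bounded Treewidth and Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

A sign-P-matrix is a square matrix whose sign pattern forces every principal minor to be positive. We show that the linear complementarity problem with a sign-P-matrix and an arbitrary right-hand side is solvable in polynomial time, provided that the braces of the pattern have bounded treewidth and bounded degree. The matrix itself may be dense and of unbounded treewidth. The proof converts a decision tree for the sign pattern into a contraction in the maximum norm, and then applies a recent algorithm for such contractions. With no restriction on the braces, we show that polynomially many sign queries locate the zero of any system that has an irreducible sign-P pattern and bounded slopes. This second result bounds the number of queries only.

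## 1 Introduction

For a square matrix $A$ of order $n$ and a vector $b$, the linear complementarity problem is

$$\mathrm{LCP}(A,b):\qquad \text{find } (w,z)\ \text{ with }\ w=Az+b,\quad w^{\mathrm T}z=0,\quad w\ge 0,\ z\ge 0 .$$

It has exactly one solution for every $b$ if and only if $A$ is a *P-matrix*, that is, all principal minors of $A$ are positive [5]. No polynomial-time algorithm is known for general P-matrices. Such algorithms exist for hidden Z-matrices [17] and for Hessenberg P-matrices [9]. Interior-point methods have bounds polynomial in the handicap, a numerical condition measure of $A$ [12], and in its optimally rescaled version [7].

Kakimura [11] studied the problem through sign patterns. He called $A$ a *sign-P-matrix* if every matrix with the same signs is a P-matrix, and showed that these are the sign-nonsingular matrices with positive diagonal. They can therefore be recognized in polynomial time [21], whereas recognizing P-matrices is co-NP-complete [6]. His algorithm solves the instances with nonzero diagonal in which the signs of $A$ and $b$ determine the signs of the solutions.

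This leaves the question of whether a sign-P pattern makes the problem tractable for *every* $b$. The answer is not evident. Murty's triangular examples [19] and Morris's cyclic examples [18], on which standard pivoting methods take at least exponentially many steps, are sign-P-matrices.

We answer the question under a condition on the *braces* of $A$, which are the indecomposable pieces of the tight cut decomposition of its bipartite graph. If all braces have treewidth at most $\omega$ and maximum degree at most $d$, then $\mathrm{LCP}(A,b)$ can be solved exactly in time $n^{O(\omega d)}L^{O(1)}$, where $L$ is the input length (Theorem 4.2). The braces may be joined in any way, and the magnitudes of the data enter only through $L$. The case in which all braces are 4-cycles already contains the examples of Murty and Morris, dense patterns of unbounded treewidth, and patterns with no Hessenberg form.

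The proof has two parts. The first concerns *witness trees*, which are decision trees that read the signs of a vector $x$ and find a row of $Ax$ in which no cancellation can occur. For an irreducible sign-P pattern, a witness tree with $m$ leaves reduces each coordinate of the solution to the fixed point of a maximum-norm contraction of dimension at most $m$ (Theorem 2.3). This reduction also applies to nonlinear systems with bounded slopes. The second part constructs small witness trees from the braces (Theorem 3.4).

For an LCP, our contraction is the operator of a turn-based stochastic game. The known reductions [8, 10] go the other way, from games to complementarity problems. Our change of variables is in the spirit of Mangasarian's hidden Z-matrices [17], but it raises the dimension. To compute the fixed point we use the 2026 algorithm of OpenAI [20], in the form proved in the preprint of Lu, Xiao and Fang [16]; see also [1]. The reduction itself is independent of that algorithm.

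We do not obtain polynomial time for all sign-P-matrices. For irreducible patterns with arbitrary braces, we prove that polynomially many sign queries suffice, with no bound on the computation between queries (Theorem 5.1).

We use the following notation. Let $N=\{1,\dots,n\}$, and let $\|\cdot\|$ be the maximum norm. A *pattern* is a matrix $S=(s_{ij})$ with entries in $\{0,\pm1\}$, and $\Gamma(i)=\{j\mid s_{ij}\neq0\}$. A square pattern is *sign-nonsingular* if all real matrices with these signs are nonsingular. Equivalently, its determinant has a nonzero expansion term, and all nonzero terms agree in sign [3]. It is *irreducible* if the digraph with an arc $j\to i$ for each $s_{ij}\ne0$ is strongly connected.

Section 2 gives the reduction, and Section 3 constructs witness trees. Section 4 describes the algorithm for LCPs. Section 5 treats arbitrary braces.

## 2 Witness Trees

Let $\sigma\in\{\pm1\}^N$. A nonzero row $i$ of $S$ is *unisigned under $\sigma$, with sign $\varepsilon$*, if $s_{ij}\sigma_j=\varepsilon$ for all $j\in\Gamma(i)$. A sign-nonsingular pattern has a unisigned row under every $\sigma$. Otherwise the magnitudes in each row could be chosen to put $\sigma$ in the kernel.

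A *witness tree* for $S$ is a rooted binary tree labelled as follows.

- Each inner node is labelled by a column, and its two outgoing edges are labelled $+1$ and $-1$. No column occurs twice on a path from the root.
- Each leaf is labelled by a pair $(i,\varepsilon)$. Every $j\in\Gamma(i)$ occurs on the path to that leaf, and the path leaves it by the edge labelled $\varepsilon s_{ij}$.

The *size* of the tree is its number of leaves. Such trees correspond to tree-like resolution refutations of the statement that no row is unisigned; compare [15].

Let $\kappa\ge1$. A map $f:\mathbb R^N\to\mathbb R^N$ is an *$(S,\kappa)$-system* if $f_i$ does not depend on $x_j$ for $j\notin\Gamma(i)$, and

$$t\le s_{ij}\bigl(f_i(x+te_j)-f_i(x)\bigr)\le\kappa t\qquad (j\in\Gamma(i),\ t>0,\ x\in\mathbb R^N).$$

Changing one coordinate at a time, we obtain for any $x,x'$

$$f_i(x)-f_i(x')=\sum_{j\in\Gamma(i)}c_js_{ij}(x_j-x'_j)\quad\text{for some } c_j\in[1,\kappa]. \tag{1}$$

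In the rest of this section, $S$ is an irreducible sign-P pattern, and $f$ is an $(S,\kappa)$-system with a zero $y$ satisfying $\|y\|\le R$. We take $\kappa$ and $R$ to be positive integers and put $C=2n\kappa$.

The next two lemmas handle coordinates whose errors are too small for their signs to be useful.

**Lemma 2.1.** *For each $r\in N$ there is $\tau\in\{\pm1\}^N$ under which no row other than $r$ is unisigned.*

*Proof.* Take a spanning arborescence rooted at $r$ in the digraph of $S$. Put $\tau_r=1$, and put $\tau_i=-s_{ij}\tau_j$ when $j$ is the parent of $i$. Since $s_{ii}=1$, the numbers $s_{ii}\tau_i$ and $s_{ij}\tau_j$ are opposite. □

**Lemma 2.2.** *Let row $i$ be unisigned under $\sigma$ with sign $\varepsilon$, and let $t>0$. Suppose that $\sigma_ju_j\ge -t$ for all $j\in\Gamma(i)$, and that $\sigma_ju_j>Ct$ for some $j\in\Gamma(i)$. Then $\lambda\varepsilon f_i(y+\lambda u)\ge t$ for $\lambda=\pm1$.*

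*Proof.* By (1), the left-hand side equals $\sum_{j\in\Gamma(i)}c_j\sigma_ju_j\ge Ct-n\kappa t\ge t$. □

We now give the reduction. Its main feature is that every inner node of the witness tree has a variable of its own, even when several nodes carry the same column.

**Theorem 2.3.** *Suppose that a witness tree for $S$ of size $m$ is given, together with $r\in N$ and $\delta=2^{-q}\le1$. One can construct a map $G:\mathbb R^\Lambda\to\mathbb R^\Lambda$ with $|\Lambda|\le m$, and a convex combination $\pi$ of the coordinates, with the following properties.*

1. *$G$ is a contraction in the maximum norm with factor $1-\gamma$, where $\log(1/\gamma)$ is polynomial in $m,n,q,\log\kappa$ and $\log R$.*
2. *The fixed point $p$ of $G$ satisfies $|\pi(p)-y_r|\le\delta$.*

*Each coordinate of $G$ requires one evaluation of one coordinate of $f$.*

*Proof.* Replace the subtree at each node labelled $r$ by the subtree at its $+1$ child. Then add a new root $v_0$, labelled $r$, with a single outgoing edge labelled $+1$. The remaining leaves keep their defining property. Let $\Lambda$ be the set of these leaves. Besides $v_0$, there are at most $m-1$ inner nodes. Set

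$$\eta=\frac{\delta C^{-m}}{2n(R+1)},\qquad K=\frac{2\kappa}{\eta},\qquad \alpha=\frac1{2\kappa K^{n}},\qquad\gamma=\alpha\eta .$$

Given $p\in\mathbb R^\Lambda$, put $P_\ell=p_\ell$ at each leaf and $P_{v_0}=0$. At every other node $v$, let $P_v$ be the average of the values at its two children. For an inner node $v$ of depth $k$ with $+1$ child $v^+$, define

$$x_v=K^k(P_{v^+}-P_v).$$

In particular, $\pi(p):=x_{v_0}$ is a convex combination of the coordinates of $p$.

Consider a leaf $\ell$ labelled $(i,\varepsilon)$. Let $v_0,v_1,\dots,v_{h+1}=\ell$ be its path, with edge labels $\sigma_{(0)},\dots,\sigma_{(h)}$. Then $h\le n-1$, and the averaging rule gives

$$\sigma_{(k)}x_{v_k}=K^k(P_{v_{k+1}}-P_{v_k})\qquad(0\le k\le h). \tag{2}$$

Let $x^\ell\in\mathbb R^N$ have the entry $x_{v_k}$ in the column labelling $v_k$, and zeros elsewhere. Define

$$g_\ell(p)=\varepsilon f_i(x^\ell)+\eta\sum_{k=0}^h\sigma_{(k)}x_{v_k},\qquad G_\ell(p)=p_\ell-\alpha g_\ell(p). \tag{3}$$

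We first prove property 1. Write $\Delta$ for the difference of a quantity at two arguments $p$ and $p'$. If $v_k$ is labelled $j\in\Gamma(i)$, then $\sigma_{(k)}=\varepsilon s_{ij}$. Hence (1) and (2) give

$$\Delta g_\ell=\sum_{k=0}^h a_k(\Delta P_{v_{k+1}}-\Delta P_{v_k}),\qquad \eta K^k\le a_k\le2\kappa K^k .$$

The choice of $K$ implies $\eta\le a_0\le a_1\le\dots\le a_h\le1/\alpha$. Summation by parts, with $\Delta P_{v_0}=0$, yields

$$\Delta G_\ell=(1-\alpha a_h)\Delta p_\ell+\alpha\sum_{k=1}^h(a_k-a_{k-1})\Delta P_{v_k}.$$

The coefficients are nonnegative, and their sum is $1-\alpha a_0\le1-\gamma$. Since $|\Delta P_v|\le\|\Delta p\|$ for all $v$, property 1 follows.

We next prove property 2. At the fixed point, every $g_\ell$ vanishes. Suppose that $|x_{v_0}-y_r|>\delta$, and let $\lambda$ be the sign of $x_{v_0}-y_r$. For an inner node $v$ labelled $j$, put $u_v=\lambda(x_v-y_j)$.

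The $m$ intervals $(t,Ct]$ with $t=\delta C^{-1},\dots,\delta C^{-m}$ are disjoint, and none contains $u_{v_0}$. We may therefore fix one that contains no $|u_v|$. Call $v$ *small* if $|u_v|\le t$, and *large* if $|u_v|>Ct$. The root is large, and $u_{v_0}>0$.

Take $\tau$ from Lemma 2.1 and descend from the root. At a large node $v$, follow the edge $\operatorname{sgn}u_v$. At a small node labelled $j$, follow the edge $\tau_j$. Let $\ell$ be the leaf reached, with label $(i,\varepsilon)$.

Some column of $\Gamma(i)$ occurs at a large node of this path. Otherwise row $i$ would be unisigned under $\tau$, so that $i=r$; but $r\in\Gamma(r)$ occurs at the root. Lemma 2.2 therefore gives $\lambda\varepsilon f_i(x^\ell)\ge t$. Along the path we also have $\sigma_{(k)}u_{v_k}\ge-1$, and so $\lambda\sigma_{(k)}x_{v_k}\ge-(R+1)$. Consequently

$$\lambda g_\ell(p)\ge t-\eta n(R+1)>0,$$

which is a contradiction. □

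The fixed point can be computed by the following result.

**Theorem 2.4** (OpenAI [20]; see [16, Lemma 4])**.** *Let $F:[-1,1]^m\to[-1,1]^m$ be nonexpansive in the maximum norm. Suppose that an oracle evaluates $F$ at dyadic points to any requested accuracy. Then a dyadic point $p$ with $\|F(p)-p\|\le2^{-q}$ can be found deterministically in time polynomial in $m$ and $q$, including the lengths of all queries and answers.*

**Corollary 2.5.** *Suppose that $f$ can be evaluated at rational points in polynomial time, and that a witness tree for $S$ of size $m$ is given. Then $y$ can be approximated within $2^{-q}$ in time polynomial in $m,n,q,\log\kappa,\log R$ and the description length of $f$.*

*Proof.* Apply Theorem 2.3 to each $r$, with $\delta=2^{-q-1}$. By (1), $\|G(0)\|\le\alpha n\kappa R$. Thus $G$ maps the cube of radius $n\kappa R/\eta$ about the origin into itself. Rescale this cube, and use Theorem 2.4 to find $p'$ with $\|G(p')-p'\|\le\gamma\delta$. Then $p'$ is within $\delta$ of the fixed point, so $|\pi(p')-y_r|\le2\delta$. All constants involved have polynomial length. □

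## 3 Construction of Witness Trees

A *tree decomposition* of a pattern is a tree whose nodes carry sets of columns, called *bags*. The bags containing any given column must form a nonempty subtree, and each $\Gamma(i)$ must lie in a bag. The pattern has *width at most $k$* if it has such a decomposition with at most $k$ columns in every bag. In that case one can be found in time $n^{O(k)}$ [2].

If the bipartite graph of a pattern has treewidth at most $\omega$ and maximum degree at most $d$, then the pattern has width at most $(\omega+1)d$. To see this, take a tree decomposition of the graph and replace each row $i$ in each bag by $\Gamma(i)$.

### 3.1 Braces and Sign Networks

A pattern of order $n\ge2$ is *fully indecomposable* if its bipartite graph is connected and every edge lies in a perfect matching. For patterns with nonzero diagonal, this is equivalent to irreducibility [3].

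A *splitting* of a fully indecomposable pattern is an arrangement of its rows and columns as

$$S=\begin{pmatrix}X&O\\ Z&Y\end{pmatrix},$$

where $X$ is $p\times(p+1)$, $Y$ is $(q+1)\times q$, and $p,q\ge1$. Splittings correspond to the nontrivial tight cuts of the bipartite graph. They can be found in polynomial time. After moving a perfect matching to the diagonal, one looks for an index whose deletion leaves a reducible pattern.

The next lemma is the matrix form of the known behaviour of Pfaffian orientations across tight cuts; see [21, 22]. We include a proof because we need the signs.

**Lemma 3.1.** *Let $S$ be fully indecomposable and sign-nonsingular, with a splitting as above. There are sign vectors $u$ and $v$, supported exactly on the nonzero columns and the nonzero rows of $Z$, respectively, such that $z_{ij}=v_iu_j$ whenever $z_{ij}\ne0$, and such that*

$$S_1=\begin{pmatrix}X\\u^{\mathrm T}\end{pmatrix},\qquad S_2=\begin{pmatrix}v&Y\end{pmatrix}$$

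*are fully indecomposable and sign-nonsingular.*

*Proof.* Let $X_j$ be $X$ without column $j$, and let $Y_i$ be $Y$ without row $i$. Each nonzero term of $\det S$ uses exactly one entry of $Z$. The terms using $z_{ij}$ are those of $(-1)^{p+i+j}z_{ij}\det X_j\det Y_i$. If $z_{ij}\neq0$, such nonzero terms exist, and they all have the sign $\theta$ of $\det S$. Hence $X_j$ and $Y_i$ are sign-nonsingular.

On the prescribed supports, put

$$u_j=(-1)^{p+j}\theta\operatorname{sgn}\det X_j,\qquad v_i=(-1)^i\operatorname{sgn}\det Y_i .$$

Then $z_{ij}=v_iu_j$ for nonzero $z_{ij}$. Expansion along $u^{\mathrm T}$ shows that all nonzero terms of $\det S_1$ have sign $-\theta$. Expansion along $v$ shows that all nonzero terms of $\det S_2$ are negative.

The graphs of $S_1$ and $S_2$ arise from that of $S$ by shrinking one side of the cut $Z$ to a vertex. Shrinking preserves connectivity and maps perfect matchings to perfect matchings. Thus both patterns are fully indecomposable, and in particular both have nonzero terms. □

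Repeat this operation until no piece has a splitting. The bipartite graphs of the final pieces are the *braces* of $S$. By a theorem of Lovász [14], their list is independent of the choices, up to isomorphism. The braces of a sign-P-matrix are those of its irreducible diagonal blocks of order at least two.

We record the decomposition in a *sign network*. This is an oriented tree whose vertices of degree one are $n$ sources, one for each column, and $n$ sinks, one for each row. Every other vertex $B$ is a *gate*. It carries a sign-nonsingular pattern $M_B$, with rows indexed by the arcs leaving $B$ and columns indexed by the arcs entering $B$.

Each arc $e$ carries a vector $s_e\in\mathbb Z^N$. The arc leaving source $j$ carries the $j$th unit vector. An arc $e$ leaving a gate $B$ carries

$$s_e=\sum_{a\text{ entering }B}M_B[e,a]\,s_a. \tag{4}$$

Since the network is a tree, the summands have disjoint supports. Thus $s_e$ is a nonzero $\{0,\pm1\}$-vector. The network *covers* $S$ if, for every row $i$, the vector on the arc entering sink $i$ agrees with row $i$ on $\Gamma(i)$.

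**Lemma 3.2.** *Let $S$ be fully indecomposable and sign-nonsingular. The pieces obtained by any sequence of splittings are the gates of a sign network covering $S$. There are at most $n-1$ gates, and the network can be constructed in polynomial time.*

*Proof.* If no splitting is made, use a single gate with pattern $S$. Otherwise take networks for $S_1$ and $S_2$ by induction. Delete the sink of $u^{\mathrm T}$ and the source of $v$, and join the two loose arcs into one arc $e$.

The vectors in the first network do not change. In the second, $s_e$ is substituted for the unit vector of the column $v$. Since $s_e$ agrees with $u$ on the support of $u$, Lemma 3.1 shows that the result covers $S$. It has at most $p+q=n-1$ gates. □

### 3.2 Trees of Polynomial Size

We describe a witness tree as a strategy that queries the entries of an unknown $\sigma\in\{\pm1\}^N$. A column that has already been queried is never queried again. We begin with a weighted statement for one gate.

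**Lemma 3.3.** *Let $M$ be a sign-nonsingular pattern of order at most $n$ and width at most $k$. Give its rows and columns nonnegative weights $\mu$ of total at most $m$. Then $M$ has a witness tree in which each row or column $e$ of positive weight labels at most $(2m/\mu(e))^k$ nodes. Any path of this tree can be followed in time $n^{O(k)}$.*

*Proof.* Fix a tree decomposition of width at most $k$. Assign each column to a node whose bag contains it, and each row to a node whose bag contains its support. We maintain a subtree $D$, initially the whole decomposition, with two properties.

- Every column occurring in bags both inside and outside $D$ has been queried.
- Under every $\sigma$ consistent with the answers, some row assigned to $D$ is unisigned.

In one round, choose a node $z$ of $D$ such that each component of $D-z$ has at most half the weight of $D$. Query the columns in its bag. Stop if a row assigned to $z$ is unisigned.

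Otherwise some component of $D-z$ has the second property. Indeed, different components involve disjoint sets of unqueried columns, so counterexamples for all components would combine into a counterexample for $D$. Such a component can be found by dynamic programming over the bags, and we continue with it.

In round $t$, the subtree has weight at most $m/2^{t-1}$. A row that is returned, or a column that is newly queried, is assigned to the current subtree. Hence $e$ occurs only at depth at most $k\log_2(2m/\mu(e))$. No two nodes labelled by $e$ lie on one path from the root, which gives the bound. □

**Theorem 3.4.** *Let $S$ be fully indecomposable. Suppose that $S$ is covered by a given sign network with at most $n$ gates, each of width at most $k$. Then a witness tree for $S$ of size at most $(2n)^{3k+1}$ can be constructed in time $n^{O(k)}$.*

*Proof.* Call an arc $e$ *coherent* if $s_e(j)\sigma_j$ is constant on the support of $s_e$, and call this constant the *sign* of $e$. Arcs leaving sources are always coherent.

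A *region* is a nonempty connected set $U$ of gates and sinks such that, for every $\sigma$ consistent with the answers so far, all arcs entering $U$ are coherent and all arcs leaving $U$ are incoherent. Initially, the set of all gates and sinks is a region. Put $c=3k+1$. We show by induction that, from a region of size $m$, the search can be completed with at most $m^c$ leaves.

Suppose that $m=1$. The region is not a gate, because coherent entering arcs and the sign-nonsingularity of the gate force a coherent leaving arc. So it is a sink, and its arc is coherent for all consistent $\sigma$. The support of this arc has at least two columns, so all of them have been queried. The row of the sink is therefore unisigned, and one leaf suffices.

Now let $m\ge2$. For an arc $e$ with head in $U$, let $m(e)$ be the number of vertices of $U$ on the tail side of $e$.

*Scanning an arc.* We first give a procedure that either proves such an arc $e$ coherent and finds its sign, or finds a new region on its tail side.

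Expand $s_e$ by (4), keeping only nonzero coefficients, until all remaining arcs enter $U$ from outside. Call these arcs *terminals*. At each gate $B$ met in the expansion, let $e_B$ be the arc being expanded. Let $a_1,a_2,\dots$ be the entering arcs used, ordered so that $m(a_1)$ is largest. There are at most $k$ of them. These orders induce a depth-first order on the terminals.

Every terminal is coherent, so at most one query reveals its sign. Define its *value* to be its sign multiplied by its coefficient in $s_e$. Determine the values in order, and stop at the first one that differs from the initial value.

If none differs, then $e$ is coherent. There is at most one such outcome for each sign of $e$.

Otherwise the offending terminal is the first terminal below $a_i$, for some gate $B$ and some $i\ge2$. At this gate, $a_1$ is now known to be coherent, and $e_B$ is known to be incoherent. Delete these two arcs, and let $U_B$ be the component of $U$ containing $B$. Then $U_B$ is a region, and $|U_B|=m(e_B)-m(a_1)$. Each gate accounts for at most $2(k-1)$ outcomes of this kind.

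We claim that, with $B$ ranging over the gates met in the expansion,

$$\sum_B|U_B|^c\le m(e)^c. \tag{5}$$

The sum is empty if $e$ is a terminal. Otherwise write $m_0=m(e)$, and $m_i=m(a_i)$ for the arcs used at the tail of $e$. Then $\sum_{i\ge1}m_i\le m_0$, and $m_i\le m_1$ for $i\ge1$. By induction on the expansion, the sum is at most

$$(m_0-m_1)^c+\sum_{i\ge1} m_i^c\ \le\ (m_0-m_1)m_0^{c-1}+m_1m_0^{c-1}=m_0^c .$$

This proves (5).

*Shrinking the region.* Choose a gate $B_0\in U$ whose removal leaves components of size at most $m/2$. Give each arc $e$ incident with $B_0$ the weight $\mu(e)$ equal to the number of vertices of $U$ on its far side. Follow the witness tree for $M_{B_0}$ given by Lemma 3.3.

When that tree queries an entering arc $e$, scan $e$. If the scan finds a new region, continue inductively from that region. By (5), these continuations contribute at most $2k\mu(e)^c$ leaves for each node labelled $e$.

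When the tree reaches a leaf labelled by a leaving arc $e$, that arc is coherent by (4). Its head therefore lies in $U$. The component of $U-B_0$ containing this head is a region, and it contributes at most $\mu(e)^c$ leaves.

Each node of the tree for $M_{B_0}$ is reached by at most one sequence of answers. Since $\mu(e)\le m/2$ and $\sum_e\mu(e)\le m$, the total number of leaves is at most

$$\sum_{e:\,\mu(e)>0}2k\Bigl(\frac{2m}{\mu(e)}\Bigr)^k\mu(e)^c\ \le\ 2k(2m)^k\,m\Bigl(\frac m2\Bigr)^{c-k-1}=k2^{1-k}m^c\le m^c .$$

This completes the induction. The region at least halves at each change, so each path can be generated in time $n^{O(k)}$. □

We end the section with a family of examples. Take any rooted binary tree with $n\ge2$ leaves. Form a pattern with one row for each leaf, one all-positive column, and one column for each inner node. The column of an inner node is positive on the leaves of its left subtree, negative on those of its right subtree, and zero elsewhere.

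A node whose two children are leaves gives a column with two nonzero entries. Expanding along such a column shows inductively that the pattern is sign-nonsingular and fully indecomposable, and that all its braces are 4-cycles. Permuting and negating rows makes the diagonal positive. The balanced tree with four leaves gives

$$\begin{pmatrix}+&+&-&0\\-&+&0&+\\+&+&+&0\\+&-&0&+\end{pmatrix}.$$

A caterpillar gives a full Hessenberg pattern, whose treewidth is linear in $n$. A complete binary tree with at least four leaves gives a pattern with at least three nonzero entries in every row, so it has no Hessenberg form.

## 4 Algorithm for Sign-P LCPs

We first replace the LCP by a system to which Section 2 applies. Let $A$ be an integral sign-P-matrix with pattern $S$, and let $b$ be integral. Let $H\ge1$ bound the absolute values of their entries, and put

$$D=(nH)^n,\qquad Q=32n^2HD^4 .$$

Let $(w^*,z^*)$ be the solution of $\mathrm{LCP}(A,b)$. By Cramer's rule, its entries have a common denominator at most $D$, and numerators at most $D$. Define the penalty map

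$$f_i(x)=(Ax+b)_i+Q\min\{x_i,0\}. \tag{6}$$

This is an $(S,H+Q)$-system.

**Lemma 4.1.** *The map (6) has a zero $y$ with $\|y-z^*\|\le1/(8D^2)$.*

*Proof.* The complementary cones of $A$ are finitely many closed convex cones covering $\mathbb R^N$. On each of them, the unique solution is a linear function of the right-hand side, of norm at most $nD$. By subdividing line segments, we see that the solution is $nD$-Lipschitz in the right-hand side.

Map a vector $w$ to the first part of the solution of $\mathrm{LCP}(A,\,b-Aw/Q)$. This map has Lipschitz constant at most $n^2DH/Q\le1/2$. Let $w$ be its fixed point, let $z$ be the corresponding second part, and put $y=z-w/Q$. Complementarity gives $\min\{y_i,0\}=-w_i/Q$. Hence $f(y)=Az-Aw/Q+b-w=0$.

Both $\|w-w^*\|$ and $\|z-z^*\|$ are at most $n^2DH\|w\|/Q$. It follows that $\|w\|\le2D$, and then that $\|y-z^*\|\le(n^2DH+1)\,2D/Q\le1/(8D^2)$. □

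**Algorithm.**

**Input:** A rational sign-P-matrix $A$ and a rational vector $b$.

**Output:** The solution of $\mathrm{LCP}(A,b)$.

**Step 1:** Clear denominators. Permute the indices so that $A$ is block lower triangular with irreducible diagonal blocks.

**Step 2:** Process the blocks in order. For each block, substitute the entries of $z$ already found, and scale the right-hand side to an integral vector. Solve a block of order one directly. For a larger block, do the following.

- **2-1:** Decompose its pattern into braces, and form the sign network of Lemma 3.2.
- **2-2:** Construct a witness tree by Theorem 3.4.
- **2-3:** Apply Corollary 2.5 to (6), with $R=D+1$, to approximate $y$ within $1/(8D^2)$.
- **2-4:** Round each coordinate to the nearest fraction with denominator at most $D$.

Undo the scaling before passing to the next block.

**Step 3:** Return $z$ and $w=Az+b$, computed from the original data.

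**Theorem 4.2.** *Let $A$ be a rational sign-P-matrix whose braces have treewidth at most $\omega$ and maximum degree at most $d$. For every rational $b$, the algorithm solves $\mathrm{LCP}(A,b)$ in time $n^{O(\omega d)}L^{O(1)}$, where $L$ is the input length.*

*Proof.* Each diagonal block is a sign-P-matrix. By uniqueness, the solutions of the successive blocks are the corresponding parts of the solution of the whole problem. Hence all substituted right-hand sides have length polynomial in $L$.

Every brace has width at most $(\omega+1)d$. Step 2-2 therefore produces a tree of size $n^{O(\omega d)}$, and Step 2-3 runs within the stated bound. By Lemma 4.1, its output is within $1/(4D^2)$ of the solution of the block. Distinct fractions with denominators at most $D$ differ by at least $1/D^2$. Thus Step 2-4, carried out by continued fractions, recovers that solution exactly. □

Lemma 3.2 also allows us to make no splitting at all. The same proof therefore gives polynomial time for sign-P-matrices of fixed bandwidth, whatever their braces are.

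Each function in (6) is the minimum of two affine functions with the same sign pattern. Hence each $G_\ell$ in (3) is the maximum or the minimum of two affine functions, whose coefficients are nonnegative and sum to less than one. In other words, $G$ is the operator of a stopping turn-based stochastic game with one state for each leaf and two actions at each state.

## 5 Sign Queries for Arbitrary Braces

We now drop the condition on the braces and count only queries. A *sign query* at a real point $x$ returns the signs of $f_1(x),\dots,f_n(x)$. The proof below combines balanced query points, as used for contractions by Chen, Li and Yannakakis [4], with multiplicative weights [13].

**Theorem 5.1.** *Let $S$ be an irreducible sign-P pattern, let $\kappa,R\ge1$, and let $0<\delta\le1$. Suppose that an $(S,\kappa)$-system $f$ has a zero $y$ with $\|y\|\le R$. Knowing only $S,\kappa,R$ and $\delta$, one can determine a point within $\delta$ of $y$ from*

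$$O\bigl(n\log(2R/\delta)+n^2\log(2n\kappa)\bigr)$$

*sign queries.*

*Proof.* For $\sigma\in\{\pm1\}^N$, let $i(\sigma)$ be the first row that is unisigned under $\sigma$. Since the diagonal is positive, the sign of this row is $\sigma_{i(\sigma)}$.

We maintain a density $W$ on $\Omega=[-R-1,R+1]^N$, initially equal to one. For $x,\xi\in\Omega$, write $\sigma=\operatorname{sgn}(x-\xi)$, ignoring the null set on which a coordinate vanishes. Define

$$\Phi_i(x)=\int_{\{\xi\,:\,i(\sigma)=i\}}\sigma_i\,W(\xi)\,d\xi .$$

This function is continuous. It is nonnegative on the face $x_i=R+1$ and nonpositive on the opposite face. By the Poincaré–Miranda theorem, some $x\in\Omega$ satisfies $\Phi(x)=0$.

Query this point. Let $\zeta_i=1$ if $f_i(x)\ge0$, and $\zeta_i=-1$ otherwise. Define the *gain* of $\xi$ by $g(\xi)=\zeta_{i(\sigma)}\sigma_{i(\sigma)}$, and multiply $W(\xi)$ by $1+g(\xi)/8$. The total mass does not change, since $\int gW=\sum_i\zeta_i\Phi_i(x)=0$.

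Put $C=2n\kappa$. Perform $T$ such rounds, where $T$ is the least odd integer with

$$T>24n\ln\bigl((2R+2)C^{50n}/\delta\bigr),$$

and return the coordinatewise median of the query points.

Fix $r\in N$, and call a round *far* if $|x_r-y_r|>\delta$. It suffices to show that fewer than half of the rounds are far. Suppose the contrary.

For $t\in\{\delta C^{-1},\dots,\delta C^{-50n}\}$, call a round *clean* if no $|x_j-y_j|$ lies in $(t,Ct]$. A round fails to be clean for at most $n$ values of $t$. We can therefore fix $t$ so that at most $T/50$ rounds are not clean.

Take $\tau$ from Lemma 2.1. Let $u$ be any vector with $t<\tau_ju_j<2t$ for all $j$, and put $\xi^\pm=y\pm u$. Both points lie in $\Omega$. In a clean round, call $j$ *small* if $|x_j-y_j|\le t$, and *large* otherwise. The vector $\sigma^\pm=\operatorname{sgn}(x-\xi^\pm)$ has the entry $\mp\tau_j$ at a small index $j$, and the entry $\operatorname{sgn}(x_j-y_j)$ at a large index $j$.

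If $\Gamma(i(\sigma^\pm))$ contains a large index, then Lemma 2.2, applied to $x-y$, gives $g(\xi^\pm)=1$. Otherwise that row is unisigned under $\tau$. It is then row $r$, the index $r$ is small, and $g(\xi^\pm)=\mp\zeta_r\tau_r$. Thus the two gains are never both negative in a clean round, and they are both positive in a clean far round.

Consider $\ln\bigl(W(\xi^+)W(\xi^-)\bigr)$. It increases by $2\ln(9/8)>0.23$ in each of the at least $0.48T$ clean far rounds. It decreases by less than $0.02$ in any clean round, and by less than $0.27$ in any other round. Its final value therefore exceeds

$$(0.48\cdot0.23-0.02-0.02\cdot0.27)\,T>T/12 .$$

Hence $W(\xi^+)+W(\xi^-)\ge e^{T/24}$. As $u$ varies, the points $\xi^+$ and $\xi^-$ fill two disjoint cubes of volume $t^n$ each. Integration gives $t^ne^{T/24}\le(2R+2)^n$, contrary to the choice of $T$. □

We do not know how to compute the query points of this proof in polynomial time. Whether every LCP with a sign-P-matrix is solvable in polynomial time is left open.

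## References

[1] A. Asadi, K. Chatterjee, R. Ibsen-Jensen, and P. Totzke, Approximating the values of concurrent stochastic games in polynomial time, arXiv:2612.28612, 2026.

[2] S. Arnborg, D. G. Corneil, and A. Proskurowski, Complexity of finding embeddings in a $k$-tree, *SIAM Journal on Algebraic and Discrete Methods*, 8 (1987), pp. 277–284.

[3] R. A. Brualdi and B. L. Shader, *Matrices of Sign-Solvable Linear Systems*, Cambridge University Press, 1995.

[4] X. Chen, Y. Li, and M. Yannakakis, Computing a fixed point of contraction maps in polynomial queries, in *Proceedings of STOC 2024*.

[5] R. W. Cottle, J.-S. Pang, and R. E. Stone, *The Linear Complementarity Problem*, Academic Press, 1992.

[6] G. E. Coxson, The P-matrix problem is co-NP-complete, *Mathematical Programming*, 64 (1994), pp. 173–178.

[7] M. E.-Nagy and L. A. Végh, Handicap reduction for linear complementarity problems, arXiv:2605.10701, 2026.

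[8] B. Gärtner and L. Rüst, Simple stochastic games and P-matrix generalized linear complementarity problems, in *Proceedings of FCT 2005*.

[9] B. Gärtner and M. Sprecher, A polynomial-time algorithm for the tridiagonal and Hessenberg P-matrix linear complementarity problem, arXiv:1112.0217, 2011.

[10] M. Jurdziński and R. Savani, A simple P-matrix linear complementarity problem for discounted games, in *Proceedings of CiE 2008*.

[11] N. Kakimura, Sign-solvable linear complementarity problems, METR 2006-60, The University of Tokyo, 2006.

[12] M. Kojima, N. Megiddo, T. Noma, and A. Yoshise, *A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems*, Springer, 1991.

[13] N. Littlestone and M. K. Warmuth, The weighted majority algorithm, *Information and Computation*, 108 (1994), pp. 212–261.

[14] L. Lovász, Matching structure and the matching lattice, *Journal of Combinatorial Theory, Series B*, 43 (1987), pp. 187–222.

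[15] L. Lovász, M. Naor, I. Newman, and A. Wigderson, Search problems in the decision tree model, *SIAM Journal on Discrete Mathematics*, 8 (1995), pp. 119–132.

[16] T. Lu, H. Xiao, and Q. Fang, A polynomial algorithm for stochastic mean-payoff games with a fixed number of random positions, arXiv:2611.35463, 2026.

[17] O. L. Mangasarian, Linear complementarity problems solvable by a single linear program, *Mathematical Programming*, 10 (1976), pp. 263–270.

[18] W. D. Morris, Jr., Randomized pivot algorithms for P-matrix linear complementarity problems, *Mathematical Programming*, 92 (2002), pp. 285–296.

[19] K. G. Murty, Computational complexity of complementary pivot methods, *Mathematical Programming Study*, 7 (1978), pp. 61–73.

[20] OpenAI, preprint on strongly polynomial linear programming and the extremal-price search, 2026, Theorems 2 and 8, as cited in [1] and [16].

[21] N. Robertson, P. D. Seymour, and R. Thomas, Permanents, Pfaffian orientations, and even directed circuits, *Annals of Mathematics*, 150 (1999), pp. 929–975.

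[22] V. V. Vazirani and M. Yannakakis, Pfaffian orientations, 0-1 permanents, and even cycles in directed graphs, *Discrete Applied Mathematics*, 25 (1989), pp. 179–190.
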